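\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Almost-polynomial hardness of the max-qnorm\\ and the M-norm of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents\newpage

\begin{abstract}
Ghadermarzy, Plan and Y{\i}lmaz showed that least squares constrained by the max-qnorm or by the atomic M-norm completes a bounded low-rank $N\times\cdots\times N$ tensor from a number of samples linear in $N$. They asked whether these quantities are NP-hard to compute, and whether they can be estimated in polynomial time. We prove that for order-$3$ tensors the max-qnorm is NP-hard to approximate within some constant factor. Our main result is that, under the Exponential Time Hypothesis, for every fixed order $d\geq 3$ neither quantity can be approximated in polynomial time within a factor $N^{1/(\log\log N)^c}$. A factor $N^{O(1)}$ is trivially achievable. For the max-qnorm, the hardness extends to the least squares problem, even if every entry is observed without noise, the constraint is relaxed by the same factor, and only a vanishing fraction of the energy of the tensor has to be recovered. The same reduction gives this hardness factor for the tensor nuclear and spectral norms.
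\end{abstract}

\section{Introduction}\label{sec_intro}
Multi-way data are often observed only in part, and tensor completion is the task of estimating the missing entries under a low-rank assumption. An order-$d$ tensor of side $N$ and bounded rank is described by $O(dN)$ parameters, while methods that flatten it into a matrix need about $N^{d/2}$ samples. Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY} closed this gap statistically. They introduced two proxies for the rank, the convex M-norm and the nonconvex max-qnorm, and proved that least squares constrained by either one needs a number of samples linear in $N$.

The max-qnorm is the proxy that is used in practice, because it is defined by a factorization to which gradient methods apply, and these methods perform well in experiments \cite{GPY,HZ,HLRZ}. For matrices it is the value of a semidefinite program. It is therefore natural to hope that the results of \cite{GPY} can be improved by supplying an efficient algorithm, perhaps at the price of enlarging the constraint. The authors of \cite{GPY} leave open whether their two proxies are NP-hard to compute and whether polynomial-time estimates exist. The complexity of max-qnorm minimization is raised again in \cite{HZ}.

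The usual way to prove that a norm is hard is to show that its dual is hard and then apply the ellipsoid method \cite{FL}. This requires convexity, and it says nothing about the max-qnorm. One has to write down the hard tensors themselves, and must do so without knowing the witness that would give their good factorizations. The main contributions of this paper are the following.
\begin{itemize}
\item We prove that it is NP-hard to approximate the max-qnorm of an order-$3$ tensor within some constant factor larger than $1$.
\item Under the Exponential Time Hypothesis, we prove for every fixed $d\geq3$ that the max-qnorm, the M-norm, the nuclear norm and the spectral norm cannot be approximated in polynomial time within a factor $N^{1/(\log\log N)^c}$.
\item Under the same hypothesis, we show that max-qnorm constrained least squares stays hard when the constraint is relaxed by this factor and the fit is only required to be slightly better than that of the zero tensor.
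\end{itemize}

\subsection{Notations and basics on tensors}
We follow the notation of \cite{GPY}. For matrices $U^{(j)}$ with a common number of columns, $U^{(1)}\circ\cdots\circ U^{(d)}$ is the tensor with entries $\sum_l\prod_jU^{(j)}(i_j,l)$. The largest Euclidean norm of a row of $U$ is $\|U\|_{2,\infty}$. The max-qnorm is
\[
\|T\|_{\max}:=\inf\Big\{\prod_{j=1}^d\|U^{(j)}\|_{2,\infty}\ :\ T=U^{(1)}\circ\cdots\circ U^{(d)}\Big\},
\]
where the factors are real and may have any number of columns. The M-norm $\|T\|_M$ is the norm whose unit ball is the convex hull of the rank-$1$ sign tensors. The spectral norm $\|T\|$ is the largest inner product of $T$ with an outer product of unit vectors, and the nuclear norm $\|T\|_*$ is its dual. In particular $\|T\|_F^2\leq\|T\|\,\|T\|_*$.

If $T$ has order $3$ and sides at most $N$, then $T^{(d)}\in\R^{N^d}$ is obtained by padding $T$ with zeros to size $N\times N\times N$ and taking the outer product with $d-3$ all-ones vectors in $\R^N$. Logarithms are natural unless a base is shown. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

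Algorithms are deterministic and receive all $N^d$ entries of a rational tensor. An algorithm approximates a quantity $v$ within a factor $\rho$ if it returns a number in $[v,\rho v]$. We use the Exponential Time Hypothesis (ETH) only through its consequence that satisfiability of 3-CNF formulas with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ \cite{IPZ}.

\subsection{Simplified lower bound on the approximation factor}
We first state the consequence for norms. The stronger statement for least squares is in Section \ref{sec_main}.

\begin{thm}\label{thm_simple}
Assume ETH. There is an absolute constant $c$ such that, for every fixed $d\geq3$, none of $\|T\|_{\max}$, $\|T\|_M$, $\|T\|_*$ and $\|T\|$ can be approximated on $\R^{N^d}$ in polynomial time within a factor
\begin{equation}\label{eq_rho}
\rho(N):=N^{1/(\log\log N)^c}.
\end{equation}
\end{thm}

\begin{rem}[\textbf{tightness}]
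Using one column for each entry gives
\[
\|T\|_\infty\leq\|T\|_{\max}\leq N^{d(d-1)/2}\|T\|_\infty .
\]
The other three norms are also within polynomial factors of $\|T\|_\infty$. Hence the exponent in \eqref{eq_rho} is optimal up to a power of $\log\log N$.
\end{rem}

\subsection{Organization}
Section \ref{sec_related} reviews earlier work. Section \ref{sec_games} introduces flat games, attaches a tensor to each of them, and bounds its norms. Section \ref{sec_main} states the main results, and Section \ref{sec_compare} compares them with what was known. The proofs are in Section \ref{sec_proofs}, and Section \ref{sec_future} lists open problems. The results that we quote from the literature are stated in Appendix \ref{app}.

\section{Related work}\label{sec_related}
\subsection{Past results}
The spectral and nuclear norms of order-$3$ tensors are NP-hard to compute \cite{HL,FL}. Harrow and Montanaro \cite{HM}, building on \cite{ABDFS,CD}, showed that under ETH the spectral norm has no polynomial-time constant-factor approximation. For the closely related $2\to4$ norm, the factors $\exp(\log^\epsilon N)$ with $\epsilon<1/2$ are excluded in \cite{BBHKSZ}. Algorithms with additive guarantees, which are not our concern here, appear in \cite{BM26}.

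The dual of the M-norm is the maximum of a multilinear form over sign vectors. The results of H{\aa}stad and Venkatesh \cite{HV} make it hard to approximate within $2^{(\log N)^{1-\epsilon}}$ unless NP has quasi-polynomial time algorithms. An integer programming method for M-norm constrained completion is given in \cite{CKDAC}. Barak and Moitra \cite{BM16} related completion from few samples to the refutation of random formulas, and this is cited in \cite{GPY} as evidence of hardness. We know of no earlier proof of hardness for evaluating the max-qnorm.

\subsection{Sources of the techniques}
Reductions of subexponential size in which independently chosen questions meet by the birthday paradox go back to \cite{ABDFS,CD,AIM}. Manurangsi \cite{Man} used such a reduction and a quasi-linear PCP \cite{BS,Dinur} to obtain a factor of the form \eqref{eq_rho} for densest $k$-subgraph, after an entropy-based analysis of that problem in \cite{BKRW}. Our spectral norm bound combines the standard duality between multilinear inequalities and entropy \cite{CC} with a collision estimate in the spirit of Motzkin and Straus \cite{MS}.

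The use of routing networks to give a constraint system a regular shape is standard in PCP constructions \cite{PS}. Sharing a secret through the rows and columns of a bivariate polynomial comes from \cite{BGW}, and proofs whose local views can be produced without the witness come from \cite{DFKNS}. Broadbent and Grilo \cite{BG} used such proofs to replace an ellipsoid reduction by a direct one, for the consistency of local density matrices. The additional ingredient needed for a nonconvex quasi-norm is a game in which the number of consistent answers does not depend on which questions are asked.

\section{Flat games and their tensors}\label{sec_games}
In this section we describe the hard tensors and state bounds on their norms. The proofs are postponed to Section \ref{sec_proofs}.

\subsection{Flat games}
A \emph{game} has $k$ players, who are the vertices of a graph of maximum degree at most $\Delta$. Each player has $q$ questions, and each question has a nonempty finite set of answers. An \emph{item} is a triple (player, question, answer). There is a symmetric \emph{conflict} relation, which holds only between items of adjacent players. A set of items is \emph{consistent} if no two of them conflict and no two of them answer the same question of the same player. A \emph{strategy} contains one item for each question of each player.

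For $J\subseteq[k]$, a \emph{query of type $J$} selects one question for each player in $J$ and two distinct questions for each other player. A \emph{reply} to the query is a consistent set of items that answers exactly the selected questions.

\begin{dfn}\label{def_flat}
A game is
\begin{itemize}
\item \emph{$\ell$-flat} if all queries of type $J$ have the same number $M_J$ of replies, and $1\leq M_J\leq2^{-\ell|J|}M_\emptyset$, for every $J$;
\item \emph{uniformly satisfiable} if there is a random consistent strategy whose reply to each query is uniformly distributed over all replies to that query;
\item \emph{$\epsilon$-frustrated} if, for every strategy and every way of deleting one question of each player, at least $\epsilon k$ pairs of players have a conflict among the remaining items.
\end{itemize}
\end{dfn}

\begin{thm}\label{thm_game}
Fix $d_0$ and $\epsilon_0>0$. Let $\varphi$ be a 3-CNF formula with $n$ clauses in which each variable occurs at most $d_0$ times, and let $\ell$ be a power of two with $4\leq\ell\leq\sqrt n$. In time $2^{O(\ell)}n^{O(1)}$ one can construct an $\ell$-flat game with
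\[
k=\Theta\Big(\frac{n\log n}{\ell^2}\Big),\qquad q=50\ell,\qquad\Delta=22,
\]
and $2^{O(\ell)}$ answers per question, such that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, the game is uniformly satisfiable;
\item if every assignment violates at least $\epsilon_0n$ clauses, the game is $\epsilon$-frustrated with $\epsilon=\Omega(1/\log n)$.
\end{enumerate}
\end{thm}

\subsection{The tensor of a flat game}
Consider an $\ell$-flat game with $q\geq128$. Let $\mathcal S$ be the set of all replies to queries of type $[k]$, and let $\mathcal U$ be the set of all replies to queries of type $\emptyset$. Define
\begin{equation}\label{eq_T}
T(S,S',U):=\one[S\cup S'=U],\qquad S,S'\in\mathcal S,\quad U\in\mathcal U.
\end{equation}
We have $|\mathcal S|=q^kM_{[k]}$ and $K:=|\mathcal U|=\binom q2^kM_\emptyset$. The $K$ slices $T(\cdot,\cdot,U)$ have disjoint supports of size $2^k$, so $\|T\|_F^2=2^kK$. The total number of replies to queries of all types is
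\begin{equation}\label{eq_D}
D:=\sum_{J\subseteq[k]}q^{|J|}\binom q2^{k-|J|}M_J\ \leq\ (1+2^{-\ell})^kK .
\end{equation}
Set
\begin{equation}\label{eq_par}
\beta:=\Big(1-\frac1q\Big)^{k/2},\qquad L:=16D\lceil\log_2D\rceil,\qquad R:=\frac{2^dL^{d/2-1}\sqrt{M_\emptyset}}{M_{[k]}},
\end{equation}
and let $N$ be the smallest power of two with $N\geq2L$. We will use the identity $q^k\binom q2^{-k/2}=2^{k/2}/\beta$.

\subsection{Norms of the tensor}
\begin{lem}\label{lem_yes}
If the game is uniformly satisfiable, then $\|T\|_*\leq2^{k/2}K/\beta$ and $\|T^{(d)}\|_{\max}\leq R$. The second bound is achieved by factors with at most $2N$ columns.
\end{lem}

\begin{lem}\label{lem_no}
If the game is $\epsilon$-frustrated, then
\[
\|T\|\leq2^{k/2}\beta e^{-\gamma k},\qquad\text{where }\gamma:=\frac{\epsilon}{16\Delta q^2}.
\]
\end{lem}

The next lemma turns a small spectral norm into a large distance from the max-qnorm ball.

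\begin{lem}\label{lem_far}
Let $T\in\R^{N_1\times N_2\times K}$ be nonzero, with sides at most $N$, and suppose that its $K$ slices along the third mode are pairwise orthogonal and have equal norms. Then for all $X\in\R^{N^d}$ and $0<\delta<1$,
\begin{equation}\label{eq_far}
\frac{\|T^{(d)}-X\|_F^2}{\|T^{(d)}\|_F^2}\geq1-\delta-2(\delta K)^{1-d/2}\sqrt{N_1N_2K}\,\frac{\|T\|}{\|T\|_F^2}\,\|X\|_{\max}.
\end{equation}
\end{lem}

\begin{rem}[\textbf{the role of flatness}]
The max-qnorm is sensitive to the number of terms in a decomposition. This is visible in the factor $L^{d/2-1}$ in \eqref{eq_par} and the factor $K^{1-d/2}$ in \eqref{eq_far}. The gap $e^{\gamma k}$ survives because, by \eqref{eq_D}, these two factors almost cancel.
\end{rem}

\section{Hardness of max-qnorm constrained tensor completion}\label{sec_main}
\subsection{Constrained least squares estimation}
The estimator of \cite{GPY} minimizes the squared error on the observed entries subject to $\|X\|_\infty\leq\alpha$ and $\|X\|_{\max}\leq R$. We take the most favorable observation model, in which all entries are seen without noise.

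\begin{thm}\label{thm_main}
Assume ETH, fix $d\geq3$, and let $\rho=\rho(N)$ be as in \eqref{eq_rho}. No polynomial-time algorithm, given a nonzero tensor $T^\sharp\in\{0,1\}^{N^d}$ and a rational number $R^2$, distinguishes between the following cases:
\begin{enumerate}
\item $\|T^\sharp\|_{\max}\leq R$, and this bound is achieved by factors of size $N\times2N$;
\item every $X$ with $\|X\|_{\max}\leq\rho R$ satisfies $\|T^\sharp-X\|_F^2\geq(1-1/\rho)\|T^\sharp\|_F^2$.
\end{enumerate}
\end{thm}

The row norms and the error of a given factorization can be checked in polynomial time, so we obtain the following.

\begin{cor}\label{cor_ls}
Assume ETH and fix $d\geq3$. No polynomial-time algorithm, given $R$ and all entries of a nonzero tensor with $\|T^\sharp\|_\infty\leq1$ and $\|T^\sharp\|_{\max}\leq R$, always returns factors of a tensor $\hat T=U^{(1)}\circ\cdots\circ U^{(d)}$ with
\[
\prod_{j=1}^d\|U^{(j)}\|_{2,\infty}\leq\rho(N)R\qquad\text{and}\qquad\frac{\|\hat T-T^\sharp\|_F^2}{\|T^\sharp\|_F^2}<1-\frac1{\rho(N)}.
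\]
\end{cor}

\begin{rem}
The width $2N$ and the relative squared error are the ones used in the experiments of \cite{GPY}. Our hard tensors are sparse and their radius $R$ grows with $N$. Corollary \ref{cor_ls} therefore limits algorithms for general $R$. It does not address tensors of bounded rank.
\end{rem}

\subsection{NP-hardness}
For a small approximation factor, ETH is not needed and the hard tensors have bounded max-qnorm in the satisfiable case.

\begin{thm}\label{thm_np}
There are constants $1<R_1<R_2$ such that it is NP-hard to distinguish rational tensors $T\in\R^{N\times N\times N}$ with $\|T\|_{\max}\leq R_1$ from those with $\|T\|_{\max}\geq R_2$.
\end{thm}

\section{Comparison to past results}\label{sec_compare}
Theorem \ref{thm_np} answers the NP-hardness question of \cite{GPY} for the max-qnorm. Taking all entries as observed, it also shows that minimizing the max-qnorm subject to a given set of entries, the problem studied in \cite{HZ}, is NP-hard in general. The order $3$ is the smallest possible, because the matrix max-norm is the value of a semidefinite program. By Grothendieck's inequality that program also approximates the matrix M-norm within a constant, so the order $3$ is the smallest possible in Theorem \ref{thm_simple} as well.

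The factor $\rho(N)$ eventually exceeds $2^{(\log N)^{1-\epsilon}}$ for every $\epsilon>0$. For the spectral norm this improves the factors in \cite{HM} under the same hypothesis. For the M-norm it exceeds the factor that \cite{HV} gives for the dual norm, although the hypothesis of \cite{HV} is weaker than ETH. Unlike the obstruction in \cite{BM16}, ours uses no average-case assumption and does not come from a shortage of samples.

\section{Proofs}\label{sec_proofs}
\subsection{Proof of Theorem \ref{thm_game}}
Let $\F$ be the prime field with $1103$ elements. Write $\ell=2^\lambda$ and $\Lambda=\F_2^\lambda\times\F_2^\lambda$, which we regard as an $\ell\times\ell$ grid.

\subsubsection{Arranging the formula in arrays}
Choose $h$ with $3n\leq2^h<6n$, and identify the occurrences of literals in $\varphi$ with distinct points of $\Omega=\F_2^h$. Let $t(z)\in\{0,1\}$ be the value of the variable that makes the literal at $z$ true, with $t(z)=0$ at unused points. Let the permutation $\psi_1$ of $\Omega$ cycle the occurrences of each variable, let $\psi_2$ cycle the occurrences within each clause, and let $\psi_3=\psi_2^2$. Unused points are fixed. For an unknown $x:\Omega\to\F$, consider the relations
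\begin{equation}\label{eq_rel}
x(z)=x(\psi_1z),\qquad\prod_{z'\in(z,\psi_2z,\psi_3z)}\big(x(z')-t(z')\big)=0\qquad(z\in\Omega).
\end{equation}
A satisfying assignment gives a solution. Conversely, suppose that $e$ of these relations fail. Give each variable the common value of its occurrences if there is one and it lies in $\{0,1\}$, and an arbitrary Boolean value otherwise. This assignment violates at most $d_0e$ clauses.

Write each $\psi_i$ as a product of $2h-1$ permutations as in Theorem \ref{thm_benes}, and process the factors from left to right, starting with $y=x$. For a factor $\sigma$ with $\sigma(z)\in\{z,z+e_j\}$, introduce new unknown functions $y',y''$ and the two families of equations
\[
y'(z)=y(z+e_j),\qquad y''(z)=\begin{cases}y(z)&\text{if }\sigma(z)=z,\\y'(z)&\text{otherwise,}\end{cases}
\]
and continue with $y''$ in place of $y$. These equations force the last function $x_i$ to satisfy $x_i(z)=x(\psi_iz)$. Add the two families \eqref{eq_rel}, with $x_i(z)$ written for $x(\psi_iz)$. Each equation of this system is used in deriving at most one relation of \eqref{eq_rel}. Hence, in case 2 of the theorem, every choice of the unknowns violates at least $\epsilon_0n/d_0$ equations.

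There are $\Theta(h)$ families. Each involves at most three unknown functions, and we add private dummy functions to make this exactly three. Each function occurs in at most $8$ families. Now write $\Omega=\F_2^{h-2\lambda}\times\Lambda$. Cut each function into \emph{arrays} $x_w:\Lambda\to\F$, and cut each family into \emph{gates} in the same way. A gate $g$ consists of $\ell^2$ equations
\begin{equation}\label{eq_gate}
F_{g,z}\big(x_{w_1}(z+\tau_1),\,x_{w_2}(z+\tau_2),\,x_{w_3}(z+\tau_3)\big)=0\qquad(z\in\Lambda).
\end{equation}
The distinct arrays $w_1,w_2,w_3$ and the shifts $\tau_1,\tau_2,\tau_3\in\Lambda$ depend only on $g$. Each $F_{g,z}$ is a polynomial of total degree at most $3$ that has a zero in $\F^3$. There are $\Theta(n\log n/\ell^2)$ gates, and each array occurs in at most $8$ of them.

A gate shares an array with at most $21$ other gates. By greedy coloring with $22$ colors, we assign to each gate a set $I_g\subset\F\setminus\{0\}$ of size $50$, so that distinct gates sharing an array receive disjoint sets.

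\subsubsection{Polynomials on lines}
Let $\mathcal P(s,t)$ be the space of polynomials in $\F[X,Y]$ of degree at most $s$ in $X$ and at most $t$ in $Y$. Let $\mathcal A,\mathcal A'\subset\F\setminus\{0\}$ have sizes $\xi,\xi'$. \emph{Line data} for $\mathcal P(s,t)$ consist of polynomials $p_a(Y)$ of degree at most $t$ for $a\in\mathcal A$, and $p^{a'}(X)$ of degree at most $s$ for $a'\in\mathcal A'$, such that $p_a(a')=p^{a'}(a)$ for all $a,a'$. Restricting an element of $\mathcal P(s,t)$ to the lines $X=a$ and $Y=a'$ gives line data. We use two facts, with $s,t\leq48$.
\begin{itemize}
\item[(L1)] If $\xi,\xi'\leq t$, then the line data for $\mathcal P(t,t)$ form a space of dimension $(t+1)(\xi+\xi')-\xi\xi'$. The linear map sending $P\in\mathcal P(t,t)$ to the pair (line data of $P$, $P(0,0)$) is onto.
\item[(L2)] If $\xi>s$ and $\xi'>t$, then any line data come from a unique element of $\mathcal P(s,t)$.
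\end{itemize}
For (L1), enlarge $\mathcal A$ and $\mathcal A'$ to sets of size $t+1$ that contain $0$. Polynomials correspond to arbitrary values on the resulting grid. Line data correspond to arbitrary values at the grid points on the given lines, and $(0,0)$ is not such a point. For (L2), interpolate $s+1$ of the $p_a$ by a polynomial $P$. Then $P(X,a')$ agrees with $p^{a'}$ at $s+1$ points, so they are equal. Hence every $P(a,Y)$ agrees with $p_a$ at more than $t$ points, so these are equal too.

\subsubsection{Definition of the game}
Introduce a symbol $P_{w,z}$ of type $\mathcal P(16,16)$ for each entry of each array. Introduce symbols $A_{g,z}$ of type $\mathcal P(47,48)$ and $B_{g,z}$ of type $\mathcal P(48,47)$ for each equation \eqref{eq_gate}. To that equation we attach the identity
\begin{equation}\label{eq_id}
F_{g,z}\big(P_{w_1,z+\tau_1},P_{w_2,z+\tau_2},P_{w_3,z+\tau_3}\big)=XA_{g,z}+YB_{g,z}.
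\end{equation}

Each gate $g$ has a row player and a column player, both with question set $\F_2^\lambda\times I_g$. An answer of the row player to $(z_1,a)$ gives, for each $z$ with first coordinate $z_1$, a purported restriction to $X=a$ of each of the five symbols in \eqref{eq_id}. These five polynomials in $Y$ must obey the degree bounds and satisfy \eqref{eq_id} at $X=a$. An answer of the column player to $(z_2,a')$ does the same on the line $Y=a'$, for each $z$ with second coordinate $z_2$.

A row item and a column item conflict if they contain restrictions of the same symbol that disagree at the point $(a,a')$ where their lines cross. The row player of $g$ is adjacent to the column player of $g'$ if $g$ and $g'$ share an array, including the case $g=g'$. The stated values of $k,q,\Delta$, the number of answers and the running time are now clear.

\subsubsection{Flatness}
Fix a query. For each symbol, the lines on which it is requested are distinct. Indeed, different gates containing the symbol have disjoint sets $I_g$, and two questions of one player that involve the same symbol differ in their field element. A symbol $P_{w,z}$ is requested on at most $16$ lines in each direction, and $A_{g,z},B_{g,z}$ on at most $2$. A reply is thus the same thing as a choice of line data for all symbols such that each identity \eqref{eq_id} holds on the lines requested for $A_{g,z}$ and $B_{g,z}$.

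Choose arbitrary line data for all $P_{w,z}$, and fix $(g,z)$. We claim that the admissible data for $(A_{g,z},B_{g,z})$ form a nonempty affine space, whose differences are exactly the pairs
\begin{equation}\label{eq_mask}
(YG,\,-XG),\qquad G\text{ line data for }\mathcal P(47,47).
\end{equation}
To see that it is nonempty, use (L1) to extend the data of the three symbols $P$ in \eqref{eq_id} to polynomials whose constant terms form a zero of $F_{g,z}$. The left side of \eqref{eq_id} is then a polynomial $F\in\mathcal P(48,48)$ with $F(0,0)=0$. A solution is
\begin{equation}\label{eq_A0}
A^0=\frac{F(X,Y)-F(0,Y)}X,\qquad B^0=\frac{F(0,Y)}Y.
\end{equation}
Next let $(A,B)$ be the difference of two solutions, so that $XA+YB=0$ on the requested lines. Put $G=-B/a$ on $X=a$ and $G=A/a'$ on $Y=a'$. Then $(A,B)=(YG,-XG)$ on each line, and these restrictions of $G$ agree at the crossings because $a,a'\neq0$. Conversely each pair \eqref{eq_mask} solves the homogeneous equations and determines $G$. This proves the claim.

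Let $\xi_g,\xi_g'\in\{1,2\}$ be the numbers of questions put to the row and column players of $g$. Let $\xi_w,\xi'_w\leq16$ be their sums over the gates that contain the array $w$. Each question covers a full row or a full column of each array of its gate, and each row meets each column in exactly one entry. Summing the dimensions in (L1) over all entries, we find that the number of replies is $|\F|$ raised to the power
\[
\sum_w\big(17\ell(\xi_w+\xi_w')-\xi_w\xi_w'\big)+\sum_g\big(48\ell(\xi_g+\xi_g')-\xi_g\xi_g'\big).
\]
This depends only on the type of the query. Asking one player two questions in place of one raises the exponent by at least $48\ell-2\geq\ell$. So the game is $\ell$-flat.

\subsubsection{The satisfiable case}
Take a solution of all equations \eqref{eq_gate}. Choose $P_{w,z}$ independently and uniformly in $\mathcal P(16,16)$ subject to $P_{w,z}(0,0)=x_w(z)$. For each $(g,z)$, choose an independent uniform $G\in\mathcal P(47,47)$ and set $A_{g,z}=A^0+YG$ and $B_{g,z}=B^0-XG$, with $A^0,B^0$ as in \eqref{eq_A0}. Answering with the true restrictions gives a consistent strategy.

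For any query, (L1) shows that the line data of the $P_{w,z}$ are independent and uniform. Conditionally on all $P_{w,z}$, by (L1) and \eqref{eq_mask}, the data of the pairs $(A_{g,z},B_{g,z})$ are independent and uniform on their affine spaces. These spaces depend only on the line data of the $P_{w,z}$, and their sizes depend only on the query. Hence the reply is uniform.

\subsubsection{The unsatisfiable case}
Fix a strategy and delete one question of each player. Call a gate \emph{clean} if no remaining item of its two players conflicts with any remaining item. The players of a clean gate give line data for each of their symbols on at least $49$ lines in each direction. By (L2) these data come from polynomials of the prescribed types. The identity \eqref{eq_id} holds on $49$ lines $X=a$ and has degree at most $48$ in $X$, so it holds identically.

If two clean gates share an array $w$, their polynomials for $P_{w,z}$ agree on a $49\times49$ grid, so they are equal. Define $x_w(z)=P_{w,z}(0,0)$ for the arrays of clean gates, and define the other arrays arbitrarily. Evaluating \eqref{eq_id} at $(0,0)$ shows that all equations of all clean gates hold. So at least $\epsilon_0n/(d_0\ell^2)$ gates are not clean. A conflicting pair of players accounts for at most two of them. The number of conflicting pairs is therefore $\Omega(n/\ell^2)=\Omega(k/\log n)$.\qed

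\subsection{Proof of Lemma \ref{lem_yes}}
Let $\pi$ be the random strategy of Definition \ref{def_flat}. A reply $W$ of type $J$ is contained in $\pi$ with probability $1/M_J$.

First attach an independent random sign $\zeta_y$ to each item $y$, and put
\begin{equation}\label{eq_f}
f_S=\one[S\subset\pi]\prod_{y\in S}\zeta_y,\qquad w_U=M_\emptyset\,\one[U\subset\pi]\prod_{y\in U}\zeta_y.
\end{equation}
The signs in $f_Sf_{S'}w_U$ average to zero unless $U$ is the symmetric difference of $S$ and $S'$. Since $|S|=|S'|=k$ and $|U|=2k$, this means that $U=S\cup S'$. Hence $T=\E[f\circ f\circ w]$. The strategy $\pi$ contains exactly one reply to each query, so $\|f\|_2^2=q^k$ and $\|w\|_2=M_\emptyset\binom q2^{k/2}$. This gives $\|T\|_*\leq2^{k/2}K/\beta$.

For the max-qnorm we need a decomposition with few terms. Now let the $\zeta_y$ be independent uniform cube roots of unity, and define $f$ by \eqref{eq_f}. For a reply $W$ of type $J$, put
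\[
\phi_W=\sqrt{M_J}\,\one[W\subset\pi]\prod_{y\in W}\zeta_y^{e(y)},
\]
where $e(y)=2$ if the player of $y$ is in $J$, and $e(y)=1$ otherwise. Distinct replies give distinct characters of $(\zeta_y)$. So the vector $\phi\in\mathbb C^D$ satisfies $\E\phi\phi^*=I$. Also $\|\phi\|_2^2=D$ always, by the definition of $D$ in \eqref{eq_D}. Finally,
\begin{equation}\label{eq_ff}
f_Sf_{S'}=\begin{cases}M_J^{-1/2}\phi_{S\cup S'}&\text{if }S\cup S'\text{ is a reply, of type }J,\\0&\text{if }S\cup S'\text{ is not consistent,}\end{cases}
\end{equation}
and these two cases are exhaustive.

Draw $L$ independent copies of $(\pi,\zeta)$. Let $\Phi\in\mathbb C^{D\times L}$ and $V\in\mathbb C^{\mathcal S\times L}$ have the copies of $\phi$ and of $f$ as their columns. By Theorem \ref{thm_tropp}, $\Phi\Phi^*\succeq(L/2)I$ except with probability $De^{-L/(8D)}\leq1/D$. The squared norm of a row of $V$ is binomial with mean $\mu=L/M_{[k]}\geq16\log D$. It exceeds $2\mu$ with probability at most $e^{-\mu/3}\leq D^{-5}$. As $|\mathcal S|\leq D$, we can fix a sample for which
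\[
\Phi\Phi^*\succeq\frac L2I,\qquad\|V\|_{2,\infty}^2\leq\frac{2L}{M_{[k]}}.
\]
For each $U\in\mathcal U$, the equation $\Phi y_U=\sqrt{M_\emptyset}\,e_U$ then has a solution with $\|y_U\|_2^2\leq2M_\emptyset/L$. Let $Y$ have the vectors $y_U$ as its rows. By \eqref{eq_ff}, $T=V\circ V\circ Y$.

Write $V=V_1+\mathrm iV_2$ and $Y=Y_1+\mathrm iY_2$. Taking real parts gives
\[
T=[V_1,V_2,V_1,V_2]\circ[V_1,V_2,V_2,V_1]\circ[Y_1,-Y_1,-Y_2,-Y_2].
\]
These real factors have $4L\leq2N$ columns, and their squared row norms are doubled. Each of the other $d-3$ factors of $T^{(d)}$ is an all-ones matrix with $4L$ columns. Therefore
\[
\|T^{(d)}\|_{\max}\leq\frac{4L}{M_{[k]}}\sqrt{\frac{4M_\emptyset}L}\,(4L)^{(d-3)/2}=R.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem_no}}
\subsubsection{Passing to entropy}
Since $T$ is nonnegative, $\|T\|=\langle T,u\circ v\circ w\rangle$ for some nonnegative unit vectors. Let $Z=(S,S')$ be a random pair with $U=S\cup S'\in\mathcal U$, drawn with probability $u_Sv_{S'}w_U/\|T\|$. Gibbs' inequality gives $-\E\log u_S^2\geq H(S)$, and likewise for $v$ and $w$. Hence
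\[
H(Z)\geq\log\|T\|+\tfrac12\big(H(S)+H(S')+H(U)\big).
\]
As $U$ is a function of $Z$, this can be rewritten as
\begin{equation}\label{eq_ent}
k\log2-2\log\|T\|\ \geq\ I(S:S')+k\log2-H(Z\mid U).
\end{equation}

Let $S_b,S_b'$ be the items of player $b$ in $S,S'$. Put $Z_b=(S_b,S_b')$ and $U_b=\{S_b,S_b'\}$, and let $i_b'$ be the question of $S_b'$. Let $\nu_b,\nu_b'$ be the conditional laws of $S_b,S_b'$ given $Z_{<b}=(Z_1,\dots,Z_{b-1})$. They are random measures on pairs $(i,x)$ of a question and an answer. Define
\[
p_{b,i}=\frac12\sum_x\big(\nu_b(i,x)+\nu_b'(i,x)\big),\qquad\delta_{b,i}=\frac12\sum_x\big|\nu_b(i,x)-\nu_b'(i,x)\big|.
\]
Then $\sum_ip_{b,i}=1$ and $p_{b,i}-\delta_{b,i}=\sum_x\min\{\nu_b(i,x),\nu_b'(i,x)\}$. Below, $0/0$ means $0$.

\subsubsection{Lower bound on the right hand side of \eqref{eq_ent}}
By the chain rule, $H(Z\mid U)\leq\sum_bH(Z_b\mid Z_{<b},U_b)$. Fix a value of $Z_{<b}$. Let $r$ be the conditional law of $Z_b$, and let $\bar r$ be its average with its image under exchange of the two items. The items are distinct, so $\log2-H_r(Z_b\mid U_b)=\mathrm{KL}(r\|\bar r)$. Both marginals of $\bar r$ equal $\bar\nu=(\nu_b+\nu_b')/2$. Thus
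\[
\mathrm{KL}(r\|\bar r)\geq\frac{\mathrm{KL}(\nu_b\|\bar\nu)+\mathrm{KL}(\nu_b'\|\bar\nu)}2\geq\sum_{i,x}\frac{(\nu_b(i,x)-\nu_b'(i,x))^2}{8\bar\nu(i,x)}\geq\sum_i\frac{\delta_{b,i}^2}{2p_{b,i}}.
\]
Here we used data processing, the inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\geq t^2$ on $[-1,1]$, and Cauchy--Schwarz. Consequently
\begin{equation}\label{eq_swap}
k\log2-H(Z\mid U)\geq\sum_b\E\sum_i\frac{\delta_{b,i}^2}{2p_{b,i}}.
\end{equation}

Next, $I(S:S')=\sum_bI(S_b:S'\mid S_{<b})\geq\sum_bI(S_b:S'\mid Z_{<b})$. Let $C_b$ be the set of items of player $b$ that have question $i_b'$ or conflict with an item of $S'$. Given $Z_{<b}$ and $S'$, the item $S_b$ lies outside $C_b$. Any law supported outside $C_b$ has relative entropy at least $-\log(1-\nu_b(C_b))$ with respect to $\nu_b$. Put $\theta=q/(q-1)\in[1,2]$. Using the tangent of $-\log(1-t)$ at $t=1/q$, we get
\begin{equation}\label{eq_mi}
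I(S:S')\geq k\log\theta+\theta\sum_b\E\Big[\nu_b(C_b)-\frac1q\Big].
\end{equation}
Write $\nu_b(C_b)=\nu_b(i_b')+\chi_b$. Here $\nu_b(i)=\sum_x\nu_b(i,x)$, and $\chi_b$ is the mass of the items of $C_b$ whose question is not $i_b'$. We have
\[
\E[\nu_b(i_b')\mid Z_{<b}]=\sum_i\nu_b(i)\nu_b'(i)\geq\sum_i(p_{b,i}^2-\delta_{b,i}^2).
\]
Combining this with \eqref{eq_ent}, \eqref{eq_swap} and \eqref{eq_mi}, and using $\theta\leq2$, gives
\begin{equation}\label{eq_sum}
k\log2-2\log\|T\|\geq k\log\theta+\theta\sum_b\E[\chi_b+\Gamma_b],
\end{equation}
where
\[
\Gamma_b:=\sum_i\Big(p_{b,i}^2-\delta_{b,i}^2+\frac{\delta_{b,i}^2}{4p_{b,i}}\Big)-\frac1q.
\]

Call $b$ \emph{good}, for a given outcome $Z$, if $p_{b,i}-\delta_{b,i}\geq1/(2q)$ for all $i$. We claim that
\begin{equation}\label{eq_Gamma}
\Gamma_b\geq\frac1{8q^2}\,\one[b\text{ is not good}].
\end{equation}
Each summand of $\Gamma_b$ is affine in $\delta_{b,i}^2\in[0,p_{b,i}^2]$, so it is at least $\min\{p_{b,i}^2,p_{b,i}/4\}$. If some $p_{b,i}>1/8$, then $\Gamma_b\geq1/64-1/q\geq1/128$. Otherwise $\delta_{b,i}^2/(4p_{b,i})\geq2\delta_{b,i}^2$ for all $i$, and
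\[
\Gamma_b\geq\sum_i\Big(\big(p_{b,i}-\tfrac1q\big)^2+\delta_{b,i}^2\Big)\geq\frac12\sum_i\big(p_{b,i}-\delta_{b,i}-\tfrac1q\big)^2.
\]
In both cases \eqref{eq_Gamma} follows.

\subsubsection{Using frustration}
For adjacent players $b<b'$, let $\kappa_{bb'}$ be the $\nu_b\otimes\nu_{b'}'$ measure of the conflicting pairs of items in which the item of $b$ has a question other than $i_b'$. Both $\nu_b$ and $i_b'$ are determined by $Z_{<b'}$, and given $Z_{<b'}$ the item $S_{b'}'$ has law $\nu_{b'}'$. Hence $\kappa_{bb'}\leq\E[\chi_b\mid Z_{<b'}]$. Summing over adjacent pairs,
\begin{equation}\label{eq_kappa}
\sum_{b<b'}\E\kappa_{bb'}\leq\Delta\sum_b\E\chi_b.
\end{equation}

Fix an outcome $Z$ and choose a strategy at random, independently for each player and question. A good player $b$ answers question $i$ by $x$ with probability
\[
\frac{\min\{\nu_b(i,x),\nu_b'(i,x)\}}{p_{b,i}-\delta_{b,i}}\leq2q\min\{\nu_b(i,x),\nu_b'(i,x)\}.
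\]
The other players answer arbitrarily. Delete the question $i_b'$ of each player $b$. By a union bound, two adjacent good players $b<b'$ have a remaining conflict with probability at most $4q^2\kappa_{bb'}$. Since the game is $\epsilon$-frustrated,
\[
\epsilon k\leq4q^2\sum_{b<b'}\kappa_{bb'}+\Delta\,\#\{b:b\text{ is not good}\}.
\]
Taking the expectation over $Z$ and using \eqref{eq_Gamma} and \eqref{eq_kappa} gives $\epsilon k\leq8\Delta q^2\sum_b\E[\chi_b+\Gamma_b]$. Insert this in \eqref{eq_sum}. Since $\theta\geq1$ and $k\log\theta=-2\log\beta$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem_far}}
Take a factorization of $X$ with $\prod_j\|U^{(j)}\|_{2,\infty}=R'$. Restrict the first three indices to $[N_1]\times[N_2]\times[K]$ and average over the other indices. The result is an order-$3$ tensor
\[
\bar X=\sum_l\Big(\prod_{j=4}^dz^{(j)}(l)\Big)\,u_l\circ v_l\circ w_l,
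\]
where $z^{(j)}$ is the average of the rows of $U^{(j)}$. By Jensen's inequality, the left side of \eqref{eq_far} is at least $\|T-\bar X\|_F^2/\|T\|_F^2$.

Let $\lambda_1\geq\lambda_2\geq\cdots$ be the Frobenius norms of the terms of $\bar X$, padded with zeros. We have $\|z^{(j)}\|_2\leq\|U^{(j)}\|_{2,\infty}$ and $\sum_l\|u_l\|_2^2\leq N_1\|U^{(1)}\|_{2,\infty}^2$, and similarly for $v_l$ and $w_l$. H\"older's inequality therefore gives
\[
\|\lambda\|_{2/d}:=\Big(\sum_l\lambda_l^{2/d}\Big)^{d/2}\leq\sqrt{N_1N_2K}\,R'.
\]
Let $r=\lfloor\delta K\rfloor$. Since $\lambda_{r+1}\leq(r+1)^{-d/2}\|\lambda\|_{2/d}$,
\begin{equation}\label{eq_tail}
\sum_{l>r}\lambda_l\leq\lambda_{r+1}^{1-2/d}\|\lambda\|_{2/d}^{2/d}\leq(\delta K)^{1-d/2}\sqrt{N_1N_2K}\,R'.
\end{equation}
Let $\Pi$ act on the third mode as the orthogonal projection onto the complement of $w_1,\dots,w_r$. The Gram matrix of the slices of $T$ is a multiple of the identity, so $\|\Pi T\|_F^2\geq(1-\delta)\|T\|_F^2$. Also $\|\Pi T\|\leq\|T\|$, and $\Pi T$ is orthogonal to the first $r$ terms of $\bar X$. Thus
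\[
\|T-\bar X\|_F^2\geq\|\Pi T-\Pi\bar X\|_F^2\geq\|\Pi T\|_F^2-2\langle\Pi T,\bar X\rangle\geq(1-\delta)\|T\|_F^2-2\|T\|\sum_{l>r}\lambda_l.
\]
Apply \eqref{eq_tail} and take the infimum over factorizations.\qed

\subsection{Proof of Theorem \ref{thm_main}}\label{sec_proof_main}
Start with a 3-CNF formula with $n_0$ clauses, where $n_0$ is large, and apply Theorem \ref{thm_pcp}. Taking disjoint copies if necessary, we get a formula with $n$ clauses, where $n_0\leq n=O(n_0\log^an_0)$. Let $\ell$ be a power of two with $\ell=\Theta(\log^{a+4}n)$. Apply Theorem \ref{thm_game}, with $\epsilon=\Theta(1/\log n)$. Define $T$, $R$ and $N$ by \eqref{eq_T} and \eqref{eq_par}, and let $T^\sharp=T^{(d)}$.

Flatness gives $M_\emptyset\geq2^{\ell k}$, and there are $2^{O(\ell)}$ items per player. Therefore
\begin{equation}\label{eq_size}
\log N=\Theta(k\ell)=\Theta\Big(\frac{n\log n}\ell\Big)=O\Big(\frac{n_0}{\log^3n_0}\Big),\qquad\log\log N=\Theta(\log n_0).
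\end{equation}
By listing all replies, we can compute $T^\sharp$ and $R^2$ in time $N^{O(1)}$. The parameter of Lemma \ref{lem_no} is $\gamma=\Theta(1/(\ell^2\log n))$, so
\begin{equation}\label{eq_gap}
\gamma k=\Theta\Big(\frac{\log N}{(\log\log N)^{3a+13}}\Big).
\end{equation}
Take $c=3a+14$. Then $\rho=\rho(N)=e^{o(\gamma k)}$. Moreover $2^{-\ell}=o(\gamma)$, so \eqref{eq_D} gives
\[
L/K\leq16(1+2^{-\ell})^k\lceil\log_2D\rceil=e^{o(\gamma k)}.
\]

If the formula is satisfiable, Lemma \ref{lem_yes} gives case 1. Suppose that it is not, and let $\|X\|_{\max}\leq\rho R$. By \eqref{eq_par},
\[
|\mathcal S|\sqrt K\,R=2^dL^{d/2-1}\,2^{k/2}K/\beta,
\]
and Lemma \ref{lem_no} gives $\|T\|/\|T\|_F^2\leq\beta e^{-\gamma k}/(2^{k/2}K)$. Apply Lemma \ref{lem_far} with $N_1=N_2=|\mathcal S|$ and $\delta=1/(2\rho)$. The last term of \eqref{eq_far} is at most
\[
2^{d+1}\rho\Big(\frac{2\rho L}K\Big)^{d/2-1}e^{-\gamma k}=e^{-(1-o(1))\gamma k}\leq\frac1{2\rho}.
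\]
This gives case 2. By \eqref{eq_size}, a polynomial-time algorithm that distinguishes the two cases would decide satisfiability in time $2^{o(n_0)}$.\qed

\subsection{Proof of Theorem \ref{thm_simple}}
In case 2 of Theorem \ref{thm_main}, the choice $X=T^\sharp$ shows that $\|T^\sharp\|_{\max}>\rho R$. This proves the statement for the max-qnorm.

For the other norms we use the tensor $T$ of Section \ref{sec_proof_main}, padded to size $N\times N\times N$. Lemmas \ref{lem_yes} and \ref{lem_no} and the inequality $2^kK\leq\|T\|\,\|T\|_*$ give
\begin{align*}
\text{satisfiable:}&&\|T\|&\geq2^{k/2}\beta,&\|T\|_*&\leq2^{k/2}K/\beta,\\
\text{unsatisfiable:}&&\|T\|&\leq2^{k/2}\beta e^{-\gamma k},&\|T\|_*&\geq e^{\gamma k}\,2^{k/2}K/\beta.
\end{align*}
Passing to $T^{(d)}$ multiplies both norms by $N^{(d-3)/2}$. Since $\rho=e^{o(\gamma k)}$, this proves the statements for the spectral and nuclear norms.

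For the M-norm, let $\mathsf H$ be the $N\times N$ Sylvester--Hadamard matrix, with entries $\pm1$. For $s\in\{\pm1\}^N$, let $T_s$ be obtained by applying $\mathsf H\diag(s)$ to all three modes of $T$. Then $\|T_s\|_*=N^{3/2}\|T\|_*$. Each rank-$1$ sign tensor has nuclear norm $N^{3/2}$, so
\begin{equation}\label{eq_Mlow}
\|T_s\|_M\geq\|T\|_*\qquad\text{for every }s.
\end{equation}
By Carath\'eodory's theorem, $T=\sum_l\lambda_l\,u_l\circ v_l\circ w_l$ with at most $N^3+1$ terms, unit vectors, and $\sum_l|\lambda_l|=\|T\|_*$. For a unit vector $u$ and uniform $s$, Hoeffding's inequality shows that a given entry of $\mathsf H\diag(s)u$ exceeds $4\sqrt{\log N}$ in absolute value with probability at most $2N^{-8}$. This event is a union of two halfspaces. If $s$ comes instead from the generator of Theorem \ref{thm_gkm} with error $N^{-8}$, its probability is at most $4N^{-8}$. A union bound over the $3N(N^3+1)$ entries shows that some seed makes all of them at most $4\sqrt{\log N}$. An outer product of vectors in $[-1,1]^N$ has M-norm at most $1$, so for that seed
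\begin{equation}\label{eq_Mup}
\|T_s\|_M\leq64(\log N)^{3/2}\|T\|_*.
\end{equation}
Also $\|T_s^{(d)}\|_M=\|T_s\|_M$. Suppose that the M-norm can be approximated within $\rho$ in polynomial time. Run this algorithm on $T_s^{(d)}$ for every seed and take the smallest output. By \eqref{eq_Mlow} and \eqref{eq_Mup}, this approximates $\|T\|_*$ within $64(\log N)^{3/2}\rho=e^{o(\gamma k)}$, and so decides satisfiability. There are $N^{O((\log\log N)^2)}$ seeds, so by \eqref{eq_size} the total time is $2^{o(n_0)}$.\qed

\subsection{Proof of Theorem \ref{thm_np}}
This reduction is independent of the previous ones. It uses the fact that the $2\times2$ identity matrix has an optimal factorization in every orthonormal basis, and it stores a truth value in the angle of that basis. All implied constants in this section are absolute.

\subsubsection{Construction}
Take a 3-CNF formula with $n$ variables and three distinct variables in each clause. A \emph{test} $C$ consists of a set of at most three variables, angles $\phi_{C,v}$ for $v\in C$, and a number $B_C$. For angles $\theta=(\theta_v)$ put
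\[
\Sigma_C(\theta)=\frac1{B_C}\sum_{v\in C}\sin^2(\phi_{C,v}-\theta_v).
\]
Each variable has two tests of its own, with $B_C=1/2$ and angles $0$ and $\pi/2$. Each clause has a test with $B_C=2$, with angle $\pi/4$ for a positive literal and $-\pi/4$ for a negative one.

A satisfying assignment, encoded by $\theta_v=\pi/4$ for true and $-\pi/4$ for false, gives $\Sigma_C\leq1$ for all $C$. Conversely,
\begin{equation}\label{eq_decode}
\text{if }\Sigma_C(\theta)\leq5/4\text{ for all }C,\text{ then the formula is satisfiable.}
\end{equation}
Indeed, the variable tests give $|\cos2\theta_v|\leq1/4$, so $|\sin2\theta_v|>0.96$. Declare $v$ true if $\sin2\theta_v>0$. Since $\sin^2(\pm\pi/4-\theta_v)=(1\mp\sin2\theta_v)/2$, a violated clause would have $\Sigma_C>3\cdot0.98/2>5/4$.

Let
\[
Q(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\\sin\phi&-\cos\phi\end{pmatrix},
\]
and let $\epsilon>0$ be a small constant. The slices of $T$ along its third mode are block diagonal $2n\times2n$ matrices, with one $2\times2$ block for each variable. For each variable $v$ there is a slice $E_v$, whose only nonzero block is $I/\sqrt2$ in position $v$. For each test $C$ there is a slice $E_C$, whose block in position $v\in C$ is $\epsilon B_C^{-1/2}Q(\phi_{C,v})$ and whose other blocks are zero.

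\subsubsection{The satisfiable case}
Let $\theta_v=\pm\pi/4$ encode a satisfying assignment. We build $T=U\circ U\circ W$ with three columns for each variable, supported in $U$ on the two rows of that variable. Let $e_\pm$ be unit eigenvectors of $Q(\theta_v)$ with eigenvalues $\pm1$. Let $f$ be a unit vector with $2ff^\top=I+Q(\theta_v+\pi/2)$, and let $\sigma=\tan\theta_v=\pm1$. The three columns are
\[
\sqrt{1+\sigma\epsilon}\;e_+,\qquad\sqrt{1-\sigma\epsilon}\;e_-,\qquad\sqrt{2\epsilon}\,f.
\]
The sum of their outer squares is $(1+\epsilon)I+\epsilon(\sigma Q(\theta_v)+Q(\theta_v+\pi/2))$, and the last matrix has zero diagonal. So each row of $U$ has squared norm $1+\epsilon$.

The slice $E_v$ is obtained with coefficients $1/(\sqrt2(1\pm\sigma\epsilon))$ on the first two columns. Their squares sum to $1+O(\epsilon^2)$. For $E_C$ we use
\[
Q(\phi)=\cos(\phi-\theta_v)Q(\theta_v)+\sin(\phi-\theta_v)(2ff^\top-I).
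\]
For $v\in C$, the coefficient of the third column is $B_C^{-1/2}\sin(\phi_{C,v}-\theta_v)$, and the other two are $O(\epsilon)$. This row of $W$ has squared norm $\Sigma_C(\theta)+O(\epsilon^2)$. Hence $\|T\|_{\max}\leq1+\epsilon+O(\epsilon^2)$.

\subsubsection{The unsatisfiable case}
Put $t=1.1$ and suppose that $\|T\|_{\max}<1+t\epsilon$. We show that the formula is satisfiable if $\epsilon$ is small enough. Write $T=U\circ V\circ W$, where the rows of $W$ have norm at most $1$ and the rows of $U,V$ have squared norm at most $1+t\epsilon$. Let $U_v,V_v$ consist of the two rows that belong to the variable $v$.

Fix $v$, and let $w$ be the row of $W$ for $E_v$, so that $U_v\diag(w)V_v^\top=I/\sqrt2$. Let $J_v$ index two entries $w_1,w_2$ of $w$ of largest absolute value. The Cauchy--Binet formula, Cauchy--Schwarz and Hadamard's inequality give
\[
\tfrac12\leq|w_1w_2|\sqrt{\det(U_vU_v^\top)\det(V_vV_v^\top)}\leq|w_1w_2|(1+t\epsilon)^2.
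\]
So $|w_1|,|w_2|=1/\sqrt2+O(\sqrt\epsilon)$, and the rest of $w$ has norm $O(\sqrt\epsilon)$. Let $\hat U_v,\hat V_v$ be the $2\times2$ submatrices of $U_v,V_v$ in the columns $J_v$. Let $4\eta_v$ be the sum of the squares of all other entries of $U_v$ and $V_v$. Then
\begin{equation}\label{eq_hat}
\hat U_v\diag(w_1,w_2)\hat V_v^\top=I/\sqrt2+O(\sqrt\epsilon\,\eta_v).
\end{equation}
The four singular values of $\hat U_v$ and $\hat V_v$ have mean square at most $1+t\epsilon-\eta_v$. Take determinants in \eqref{eq_hat}, and use $|w_1w_2|\leq1/2$ and the AM--GM inequality:
\[
1-O(\sqrt\epsilon\,\eta_v)\leq|\det\hat U_v\det\hat V_v|\leq(1+t\epsilon-\eta_v)^2.
\]
It follows that
\begin{equation}\label{eq_eta}
\eta_v\leq t\epsilon+O(\epsilon^{3/2}).
\end{equation}
The four singular values thus have mean square at most $1+O(\epsilon)$ and product at least $1-O(\epsilon)$, so each is $1+O(\sqrt\epsilon)$. Hence $\hat U_v=O_v+O(\sqrt\epsilon)$ for an orthogonal matrix $O_v$. By \eqref{eq_hat}, the same holds for $\hat V_v$ up to the signs of its columns. Choose $\theta_v$ so that the columns of $O_v$ are eigenvectors of $Q(\theta_v)$.

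For $v'\neq v$ we have $U_{v'}\diag(w)V_v^\top=0$. The columns outside $J_v$ contribute $O(\epsilon)$ to this product, and $\diag(w_1,w_2)\hat V_v^\top$ has a bounded inverse. So the columns of $U_{v'}$ in $J_v$ are $O(\epsilon)$, and the same holds for $V_{v'}$. In particular the sets $J_v$ are disjoint.

Now fix a test $C$, let $y$ be its row of $W$, and let $J=\bigcup_{v\in C}J_v$. Restrict $E_C$ and the columns $u_l,v_l$ of $U,V$ to the at most six indices that belong to $C$. By \eqref{eq_eta}, the matrix
\[
Y=\sum_{l\notin J}y_lu_lv_l^\top
\]
is $O(\epsilon)$. Hence so is $E_C-Y=\sum_{l\in J}y_lu_lv_l^\top$. The matrices $u_lv_l^\top$ with $l\in J$ are orthonormal up to $O(\sqrt\epsilon)$, so $y_l=O(\epsilon)$ for $l\in J$. Therefore, in the basis formed by the columns of the $O_v$, the matrix $Y$ equals $E_C$ minus a diagonal matrix, up to an error $O(\epsilon^{3/2})$.

Put $s_v=B_C^{-1/2}|\sin(\phi_{C,v}-\theta_v)|$, so that $\Sigma:=\Sigma_C(\theta)=\sum_{v\in C}s_v^2\leq2$. Up to the error just mentioned, $Y$ is block diagonal in this basis, and both off-diagonal entries of its block $v$ have absolute value $\epsilon s_v$. The singular values of such a block have sum at least $2\epsilon s_v$, so their $2/3$ powers have sum at least $(2\epsilon s_v)^{2/3}$. Let $A$ be block diagonal with blocks $s_vI$, and write $\sigma_i$ for singular values. By Theorem \ref{thm_mccarthy}, H\"older's inequality and $\|y\|_2\leq1$,
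\begin{align*}
(2\epsilon)^{2/3}\Sigma-O(\epsilon)&\leq\sum_i\sigma_i(AYA)^{2/3}\leq\sum_{l\notin J}\big(|y_l|\,\|Au_l\|_2\|Av_l\|_2\big)^{2/3}\\
&\leq\Big(\sum_{l\notin J}\|Au_l\|_2\|Av_l\|_2\Big)^{2/3}\leq\Big(2\sum_{v\in C}s_v^2\eta_v\Big)^{2/3}.
\end{align*}
With \eqref{eq_eta} this gives $\Sigma\leq(t\Sigma)^{2/3}+O(\epsilon^{1/3})$. Since $t^2<5/4$, we get $\Sigma\leq5/4$ for small $\epsilon$. This holds for every test, so the formula is satisfiable by \eqref{eq_decode}.

Fix a small rational $\epsilon$. Then $\|T\|_{\max}\leq1+1.01\epsilon$ for satisfiable formulas and $\|T\|_{\max}\geq1+1.1\epsilon$ for the others. Each slice of $T$ is either rational or $\sqrt2$ times a rational matrix. Replacing $\sqrt2$ by a fixed close rational number rescales some slices by a factor near $1$, which changes the max-qnorm by at most that factor or its inverse. Padding with zeros to a cube does not change it. The theorem follows with $R_1=1+1.02\epsilon$ and $R_2=1+1.09\epsilon$.\qed

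\section{Future directions and open problems}\label{sec_future}
We showed that, under ETH, neither of the two rank proxies of \cite{GPY} has a polynomial-time approximation much better than a power of $N$. Several questions remain.
\begin{itemize}
\item We do not know whether a factor $N^\delta$ is hard for some fixed $\delta>0$.
\item Our large factors rely on ETH. Assuming only $\mathrm P\neq\mathrm{NP}$, we obtain a constant close to $1$, and only for order $3$. Is the max-qnorm NP-hard to approximate within every constant?
\item The radius in Theorem \ref{thm_main} grows with $N$. It would be useful to know the best running time for the relaxed least squares problem as a function of $R$ and of the number of observed entries.
\end{itemize}

\appendix
\section{Results quoted from the literature}\label{app}

\begin{thm}[Quasi-linear PCP \cite{BS,Dinur}]\label{thm_pcp}
There are constants $a,d_0,\epsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas with $O(n_0\log^an_0)$ clauses, in which each variable occurs at most $d_0$ times, with the following properties. Satisfiable formulas are mapped to satisfiable formulas. Unsatisfiable formulas are mapped to formulas in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.
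\end{thm}

\begin{thm}[Bene\v s routing \cite{Benes}]\label{thm_benes}
Every permutation of $\F_2^h$ is a product of $2h-1$ permutations $\sigma$, each of which satisfies $\sigma(z)\in\{z,z+e_j\}$ for all $z$, for some coordinate vector $e_j$ depending only on $\sigma$. The factors can be found in time $2^{O(h)}$.
\end{thm}

\begin{thm}[Matrix Chernoff bound \cite{Tropp}]\label{thm_tropp}
Let $\phi_1,\dots,\phi_L$ be independent random vectors in $\mathbb C^D$ with $\E\phi_l\phi_l^*=I$ and $\|\phi_l\|_2^2\leq B$. Then $\sum_l\phi_l\phi_l^*\succeq(L/2)I$ with probability at least $1-De^{-L/(8B)}$.
\end{thm}

\begin{thm}[Generator for halfspaces \cite{GKM}]\label{thm_gkm}
For every $N$ and $0<\eta<1/2$ there is a map from seeds of $O(\log(N/\eta)(\log\log(N/\eta))^2)$ bits to $\{\pm1\}^N$, computable in time polynomial in $N/\eta$, such that the probability of every halfspace under a uniform seed is within $\eta$ of its probability under the uniform distribution on $\{\pm1\}^N$.
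\end{thm}

\begin{thm}[\cite{McC}]\label{thm_mccarthy}
For $0<p\leq1$ and matrices $A,B$ of the same size,
\[
\sum_i\sigma_i(A+B)^p\leq\sum_i\sigma_i(A)^p+\sum_i\sigma_i(B)^p.
\]
\end{thm}
\end{document}
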